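# Coverage at Every Scale: Minimax Regret for Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Foster, Bai, Jiang and Kakade proved that a Bellman-complete value class $\mathcal F$ can be learned online with regret $\widetilde O(H\sqrt{C_{\rm cov}T\log|\mathcal F|})$, where $C_{\rm cov}$ is the coverability coefficient. Both parameters are infinite in simple problems. We replace the first by a *coverability profile* $C(p)$, which lets each policy leave mass $p$ uncovered. We replace the second by the fat-shattering dimension $D(\gamma)$ of ordinary i.i.d. learning. A new algorithm, which does not know the profile, attains regret
$$\widetilde O\Big(\sup_{p,\gamma}\ \min\big\{Tp\gamma,\ \sqrt{T\,C(p)\,D(\gamma)}\big\}\Big).$$
For fixed horizon we prove that this is the minimax rate, up to logarithms. For finite classes we improve the original bound by a factor of up to $\sqrt H$. We also determine the minimax regret under $L_q$ coverability, $q<\infty$, up to a constant, which answers a question of Xie et al.

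## 1 Introduction

Offline reinforcement learning is by now understood through two quantities: how well the data cover the states that policies visit, and how hard the value class is to learn from independent samples. Xie et al. (2022) showed that coverage also governs online learning, where no data are supplied. Their main theorem states that, under Bellman completeness, the GOLF algorithm of Jin et al. (2021) satisfies, with probability $1-\delta$,
$$\mathrm{Reg}\lesssim H\sqrt{C_{\rm cov}\,T\,\log(TH|\mathcal F|/\delta)\log T}.\tag{1}$$
This guarantee asks for more than its offline counterparts in two ways.

- *Coverage must be uniform.* One distribution has to dominate every policy at every state. An arbitrarily rare event can make $C_{\rm cov}$ infinite. Offline, a moment bound on the density ratio suffices (Xie and Jiang, 2020).
- *The class must be essentially finite.* The standard extension of (1) uses sup-norm covering numbers, which are infinite already for thresholds on a line. Offline, finite fat-shattering dimension suffices.

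This raises the following question.

> *How weak can coverage and capacity be in online reinforcement learning, and how do they combine to determine the regret?*

### 1.1 Our Results

We keep the completeness assumption and measure both quantities at every scale.

1. We give an algorithm whose regret is controlled by the coverability profile and the fat-shattering dimension (Section 3). It needs neither finite $C_{\rm cov}$ nor any sup-norm or sequential complexity. Its regret is sublinear whenever the two quantities are finite at each positive scale.
2. We prove a lower bound for all profiles above a mild floor (Section 4). For fixed $H$ it matches up to logarithms. For classes of bounded pseudo-dimension it also matches in $H$.
3. For finite classes we prove a sharper bound that is never worse than (1) (Section 5). Under $L_q$ coverability it is optimal up to a constant. For example, the minimax regret for $q=2$ is of order $(HT)^{2/3}(C_2\log|\mathcal F|)^{1/3}$.

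One consequence is that weak coverage and large capacity do not compound. If $C(p)\approx p^{-a}$ and $D(\gamma)\approx\gamma^{-s}$, then average regret $\varepsilon$ takes about $\varepsilon^{-2-\max\{a,s\}}$ episodes. Evaluating both quantities at the single scale $\varepsilon$ would give $\varepsilon^{-2-a-s}$.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. For a measure $d$ and a function $g$, we write $\langle d,g\rangle=\sum_z d(z)g(z)$. The symbol $\lesssim$ hides absolute constants, and $\widetilde O$ also hides powers of $\iota=\log(2HT/\delta)$.

## 2 Background: Online Learning, Coverage, and Capacity

**Markov decision processes.** We use the setting of Xie et al. The MDP has countable state and action spaces $\mathcal X,\mathcal A$, horizon $H$, initial state $x_1$, transitions $P_h$, and rewards $r_h=R_h(x_h,a_h)\ge0$ with $\sum_h r_h\le1$. A policy $\pi$ has expected return $J(\pi)$ and state-action distributions $d^\pi_h$. We view $d^\pi=(d_h^\pi)_h$ as one measure of mass $H$ on $\mathcal Z=[H]\times\mathcal X\times\mathcal A$. The regret $\mathrm{Reg}$ is the sum of $J(\pi^\star)-J(\pi)$ over the policies $\pi$ run in $T$ episodes.

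### 2.1 Value Function Approximation

The learner knows $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$, where $\mathcal F_h\subseteq[0,1]^{\mathcal X\times\mathcal A}$ and $\mathcal F_{H+1}=\{0\}$. Put $V_{f,h}(x)=\max_af_h(x,a)$ and $\mathcal V_h=\{V_{f,h}:f\in\mathcal F\}$. We assume these maxima are attained. The greedy policy $\pi_f$ breaks ties in a fixed order, and $\Pi=\{\pi_f:f\in\mathcal F\}$. Suprema and selections over $\mathcal F$ are assumed measurable, as they are for countable classes. The Bellman operator is $\mathcal T_hf_{h+1}=R_h+P_hV_{f,h+1}$.

**Assumption 1 (Completeness).** $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$ for every $h\in[H]$.

This implies $Q^\star\in\mathcal F$. The residual $\psi_f(h,\cdot)=f_h-\mathcal T_hf_{h+1}$ takes values in $[-1,1]$. A telescoping sum (Jiang et al., 2017, Lemma 1) gives
$$V_{f,1}(x_1)-J(\pi_f)=\langle d^{\pi_f},\psi_f\rangle.\tag{2}$$

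A class $\mathcal G$ *$\gamma$-shatters* $z_1,\dots,z_k$ if there are levels $s_i$ such that, for every $\sigma\in\{\pm1\}^k$, some $g\in\mathcal G$ has $\sigma_i(g(z_i)-s_i)\ge\gamma$ for all $i$. The largest such $k$ is $\mathrm{fat}_\gamma(\mathcal G)$.

**Definition 1 (Capacity).** $D(\gamma)=\sum_{h=1}^H\big(1+\mathrm{fat}_\gamma(\mathcal F_h)+\mathrm{fat}_\gamma(\mathcal V_{h+1})\big)$.

We always have $D(\gamma)\le H+2\log_2|\mathcal F|$, and each fat-shattering dimension is at most the corresponding pseudo-dimension. We use one published result.

**Fact 1** (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8). Let $\mathcal G$ be $[0,1]$-valued and $\alpha\in(0,1]$. The restriction of $\mathcal G$ to any $k$ points has an $\ell_\infty$ cover of radius $\alpha$ and log-size $\lesssim(1+\mathrm{fat}_{\alpha/4}(\mathcal G))\log^2(2k/\alpha)$.

We take all cover vectors to have entries in $[0,1]$.

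### 2.2 The Coverability Profile

The coefficient in (1) is $C_{\rm cov}=\inf_\mu\sup_{\pi\in\Pi,h}\|d_h^\pi/\mu_h\|_\infty$, with the infimum over distributions $\mu_1,\dots,\mu_H$. We relax it by allowing each policy its own exceptional mass.

**Definition 2 (Coverability profile).** For $p\ge0$,
$$C(p)=\inf\Big\{\|m\|_1\ :\ m:\mathcal Z\to[0,\infty),\ \ \sup_{\pi\in\Pi}\|(d^\pi-m)_+\|_1\le p\Big\}.$$

The profile is non-increasing, vanishes for $p\ge H$, and satisfies $H-p\le C(p)\le HC_{\rm cov}$.

## 3 Scale-Sensitive Coverage Suffices for Exploration

We describe the algorithm and its guarantee in Section 3.1, prove the guarantee in Section 3.2, and work out examples in Section 3.3.

### 3.1 Main Result

**Algorithm.** Like GOLF, the algorithm plays the most optimistic function not yet eliminated. It differs in two respects. First, it replays its past policies in dyadic blocks, so that every test uses independent episodes. Second, it runs a separate test for each magnitude of Bellman residual. Restricting a test to the region where two functions disagree by a given amount is an idea of Amortila, Cao and Krishnamurthy (2024).

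Let $\Gamma=\{2^{-j}:2\le j\le\lceil\log_2(4HT)\rceil\}$. Let $N_h(\gamma)$ be the largest $\ell_\infty$ covering number at radius $\gamma/16$ of $\mathcal F_h$ or $\mathcal V_{h+1}$ on at most $2T$ points. Set
$$\beta_h(\gamma)=18\log\big(5N_h(\gamma)^3\,TH|\Gamma|/\delta\big).$$

Consider a batch of $k$ episodes whose layer-$h$ transitions are $(z_i,r_i,x_i')$, with $z_i$ a state-action pair. Choose a smallest $(\gamma/16)$-cover of $\mathcal F_h$ on $z_1,\dots,z_k$, by a rule that depends on these points only. Each pair $v,w$ of cover vectors defines a *test set* $B=\{i:v_i-w_i\ge3\gamma/2\}$. We say that $f$ *passes at $(h,\gamma)$* if every test set satisfies
$$\sum_{i\in B}\big(f_h(z_i)-r_i-V_{f,h+1}(x_i')\big)\le\frac{\gamma|B|}4+\frac{\beta_h(\gamma)}\gamma.\tag{3}$$

> **Algorithm 1 (Optimism with dyadic replay).** Set $\mathcal F^{(0)}=\mathcal F$. For $t=1,2,\dots$, stopping as soon as $T$ episodes have been run:
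>
> 1. Choose $f^{(t)}\in\mathcal F^{(t-1)}$ maximizing $V_{f,1}(x_1)$ to within $1/T$ (any $f\in\mathcal F$ if the set is empty). Let $\pi^{(t)}=\pi_{f^{(t)}}$.
> 2. For each $j\ge0$ such that $2^j$ divides $t$, collect a batch consisting of one new episode from each of $\pi^{(t-2^j+1)},\dots,\pi^{(t)}$.
> 3. Let $\mathcal F^{(t)}$ contain the members of $\mathcal F^{(t-1)}$ that pass on each of these batches at every $(h,\gamma)\in[H]\times\Gamma$.

**Regret bound.** Define
$$\mathfrak R(T)=\sup_{p>0,\ \gamma\in(0,1]}\min\big\{Tp\gamma,\ \sqrt{T\,C(p)\,D(\gamma)}\big\}.$$

**Theorem 1 (Regret from the profile and the capacity).** *Suppose Assumption 1 holds and $D(\gamma)<\infty$ for all $\gamma>0$. For any $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}\ \lesssim\ 1+\sum_{\gamma\in\Gamma}\inf_{p>0}\Big\{Tp\gamma+\iota^2\sqrt{T\,C(p)\,D(\gamma/64)}\Big\}\ \lesssim\ \iota^3\,\mathfrak R(T).\tag{4}$$

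The pair $(p,\gamma)$ describes an error of size $\gamma$ on mass $p$. Ignoring it costs $Tp\gamma$, and learning it costs $\sqrt{TC(p)D(\gamma)}$. We note three consequences.

- If $D(\gamma)\le D_0$ at all scales, the regret is $\widetilde O(\sqrt{HC_{\rm cov}D_0T})$. So pseudo-dimension can replace $\log|\mathcal F|$ in (1).
- If $C(p)<\infty$ for all $p>0$, the regret is $o(T)$, however fast $C$ and $D$ grow. To see this, fix $\varepsilon>0$. In (4), take $p=H$ for $\gamma<\varepsilon$ and $p=\varepsilon$ otherwise, which gives $O(H\varepsilon T)+o(T)$.
- If $\mathcal A$ is finite, a cover of $\mathcal F_{h+1}$ on $2T|\mathcal A|$ pairs yields a cover of $\mathcal V_{h+1}$ on $2T$ states. The $\mathcal V$ terms can then be dropped from $D$, at the price of adding $\log|\mathcal A|$ to $\iota$.

### 3.2 Proof of Theorem 1: Why Does Replay Help?

**One batch.** The policies of a batch are fixed before it starts, so its episodes are conditionally independent. Classical symmetrization therefore applies. It gives the following lemma, proved in Appendix A.

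**Lemma 1 (Testing at one scale).** *Fix $h$, $\gamma\in\Gamma$, and a batch of $k\le T$ independent episodes with $z_i\sim\nu_i$. With probability at least $1-\delta/(TH|\Gamma|)$, $Q^\star$ passes at $(h,\gamma)$, and every $f\in\mathcal F$ that passes satisfies*
$$\sum_{i=1}^k\nu_i\big(\psi_f(h,\cdot)\ge3\gamma\big)\le25\,\beta_h(\gamma)/\gamma^2.$$

There are at most $T$ batches. So with probability at least $1-\delta$, the conclusion holds for all completed batches, layers and scales. We work on this event.

**From batches to the whole history.** Let $n\le T$ be the number of iterations begun, and let $\ell=\lfloor\log_2n\rfloor+1$. Each $\pi^{(t)}$ is run at most $\ell$ times, once per block length. We claim that
$$n\ell\le8T.\tag{5}$$
This is clear for $n=1$. For $n\ge2$, at least $\ell/2$ block lengths satisfy $2^j\le n-1$. Each of them used $2^j\lfloor(n-1)/2^j\rfloor\ge n/4$ episodes in the first $n-1$ iterations, which proves (5).

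Write $d_t=d^{\pi^{(t)}}$, $\tilde d_t=\sum_{i<t}d_i$, and $E_t^\gamma=\{z\in\mathcal Z:\psi_{f^{(t)}}(z)\ge3\gamma\}$. The binary expansion of $t-1$ splits $[t-1]$ into at most $\ell$ dyadic blocks. The function $f^{(t)}$ has passed on the batch of each block. Summing Lemma 1 over these blocks and over layers gives
$$\tilde d_t(E_t^\gamma)\le b_\gamma:=\frac{25\ell}{\gamma^2}\sum_h\beta_h(\gamma).\tag{6}$$
Lemma 1 is uniform over $\mathcal F$, so it does not matter that $f^{(t)}$ depends on the data. Clearly $b_\gamma\ge H$. By Fact 1, $\gamma^2b_\gamma\lesssim\ell\,\iota^2D(\gamma/64)$.

**Counting surprises.** The profile limits how much mass a policy can place where its predecessors placed little. The next lemma extends the burn-in argument of Xie et al.

**Lemma 2.** *Let $d_1,\dots,d_n$ be occupancy measures of policies in $\Pi$, and let $\tilde d_t=\sum_{i<t}d_i$. For all $p>0$ and $\lambda\ge1$,*
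$$\sum_{t=1}^nd_t\big(\{z:\tilde d_t(z)<\lambda d_t(z)\}\big)\le2pn+4\lambda C(p).$$

*Proof.* Take any $m$ feasible in Definition 2. Pairs $(t,z)$ with $d_t(z)>2m(z)$ satisfy $d_t(z)\le2(d_t(z)-m(z))_+$, so they contribute at most $2pn$. Now fix $z$ and consider the times with $d_t(z)\le2m(z)$ and $\tilde d_t(z)<\lambda d_t(z)$. If $t$ is the last of them, together they contribute at most $\tilde d_t(z)+d_t(z)\le4\lambda m(z)$. Sum over $z$ and take the infimum over $m$. ∎

Outside the set in Lemma 2 we have $d_t\le\tilde d_t/\lambda$. So (6) gives $\sum_td_t(E_t^\gamma)\le nb_\gamma/\lambda+2pn+4\lambda C(p)$. It follows that
$$\sum_{t=1}^nd_t(E_t^\gamma)\le2pn+5\sqrt{nb_\gamma C(p)}.\tag{7}$$
Indeed, if $0<C(p)\le nb_\gamma$, take $\lambda=\sqrt{nb_\gamma/C(p)}$. If $C(p)=0$, let $\lambda\to\infty$. If $C(p)>nb_\gamma$, use that the left side is at most $nH\le nb_\gamma$.

**Summing over scales.** Let $\gamma_{\min}=\min\Gamma\le1/(4HT)$. Every $y\le1$ satisfies
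$$y\le3\gamma_{\min}+\sum_{\gamma\in\Gamma}3\gamma\,\mathbf 1\{y\ge3\gamma\}.$$
This is trivial for $y<3\gamma_{\min}$. Otherwise the right side equals $6\gamma>y$, where $\gamma$ is the largest scale with $3\gamma\le y$.

Since $Q^\star$ is never eliminated, (2) now gives
$$J(\pi^\star)-J(\pi^{(t)})\le\frac1T+\langle d_t,\psi_{f^{(t)}}\rangle\le\frac2T+\sum_{\gamma\in\Gamma}3\gamma\,d_t(E_t^\gamma).$$
Sum over $t$ and multiply by $\ell$. Then apply (7), with a separate $p$ for each $\gamma$, and (5). The result is
$$\mathrm{Reg}\le16+\sum_{\gamma\in\Gamma}\inf_{p>0}\Big\{48\,Tp\gamma+15\sqrt{8T\ell\gamma^2b_\gamma C(p)}\Big\}.$$
Since $\ell\lesssim\iota$, this is the first inequality in (4).

For the second, note that $\mathfrak R(T)\le HT$, and that $(p,\gamma)=(1/2,1)$ gives $\mathfrak R(T)\ge1/2$. Given $\gamma\in\Gamma$, put $\gamma'=\gamma/64$ and $p=2\mathfrak R(T)/(T\gamma')$. Then $Tp\gamma'>\mathfrak R(T)$, so the definition of $\mathfrak R$ forces $\sqrt{TC(p)D(\gamma')}\le\mathfrak R(T)$. Each of the $|\Gamma|\lesssim\iota$ terms is therefore $\lesssim\iota^2\mathfrak R(T)$. ∎

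### 3.3 Heavy Tails and Large Classes: Application to $L_q$ Coverability

For $q\in(1,\infty)$, define
$$C_q=\inf_\mu\sup_{\pi\in\Pi,\,h}\Big(\mathbb E_{d_h^\pi}\big[(d_h^\pi/\mu_h)^{q-1}\big]\Big)^{a},\qquad a=\frac1{q-1}.$$
For $q=\infty$, set $C_\infty=C_{\rm cov}$ and $a=0$. We always have $C_q\le C_{\rm cov}$.

If $\mu$ attains the value $K$ in this definition, Markov's inequality gives $\|(d_h^\pi-\lambda\mu_h)_+\|_1\le(K/\lambda)^{q-1}$. Hence
$$C(p)\le HC_q\,(H/p)^a.\tag{8}$$

**Corollary 1.** *Suppose Assumption 1 holds and $D(\gamma)\le D_0\gamma^{-s}$ on $(0,1]$ for some $s\ge0$. Let $b=\max\{a,s\}$. With probability at least $1-\delta$,*
$$\mathrm{Reg}\lesssim\iota^3\,(HT)^{\frac{1+b}{2+b}}\,(C_qD_0)^{\frac1{2+b}}.$$

*Proof.* For $p\le H$ put $y=p\gamma/H$. By (8), $C(p)D(\gamma)\le HC_qD_0y^{-b}$. So $\mathfrak R(T)\le\sup_y\min\{HTy,\sqrt{HTC_qD_0y^{-b}}\}$, and the supremum is attained where the two terms are equal. ∎

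The maximum appears because the two difficulties arise at opposite ends. Rare errors matter only if they are large, and large errors can be found with a coarse cover of $\mathcal F$.

## 4 Can the Rate Be Improved?

We now fix upper envelopes for the two parameters and ask for the best regret they can guarantee.

**Theorem 2 (Lower bound).** *Let $H\ge3$ and $T\ge64H\log T$, with $T\ge2$. Let $\bar C\ge16H$ and $\bar D\ge16H\log T$ be non-increasing functions. There are a class $\mathcal F$ and a family of MDPs, each satisfying Assumption 1, $C\le\bar C$ and $D\le\bar D$, with the following property. Every algorithm has, on some member of the family,*
$$\mathbb E[\mathrm{Reg}]\gtrsim\bar{\mathfrak R}(T):=\sup_{p,\gamma\in(0,1]}\min\Big\{Tp\gamma,\ \sqrt{T\,\bar C(p)\,\bar D(\gamma)}\Big\}.$$

The proof is in Appendix B. The only difference from Theorem 1 is the range $1<p<H$, and replacing such a $p$ by $1$ loses at most a factor $H$. The minimax regret therefore lies between $\Omega(\bar{\mathfrak R})$ and $\widetilde O(H\bar{\mathfrak R})$. In particular, the exponent of $T$ in Corollary 1 is the best possible under (8).

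If $\bar D$ is constant, then $\min\{T,\mathfrak R\}\le\bar{\mathfrak R}$. The minimax regret is then $\widetilde\Theta(\bar{\mathfrak R})$, including the dependence on $H$.

**Both finiteness conditions are needed.** Suppose $D(\gamma)$ is unrestricted at some scale $\gamma$. Then Lemma 3 in Appendix B, with $p=1$, $A=24$ and $L=T/16$, forces regret $\Omega(\gamma T)$ for large $T$, although $C_{\rm cov}\le26$.

Suppose instead that the profile is unrestricted below some $p\le1$. Take a state reached with probability $p$, at which one unknown action out of $4T$ pays $1$. The optimal value functions form a complete class with $D\le H+1$, and $C(p)\le H$. Each visit selects the paying action with probability at most $1/4$, so the regret is $\Omega(pT)$.

## 5 A Sharp Bound for Finite Classes

For finite classes replay is unnecessary, and the logarithmic losses in Theorem 1 can be avoided. We analyze GOLF with one width per layer,
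$$u_h=\log(2H|\mathcal F_h||\mathcal F_{h+1}|/\delta).$$
Let $\mathcal L_h(g,f_{h+1})$ be the sum of $(g(x_h,a_h)-r_h-V_{f,h+1}(x_{h+1}))^2$ over past episodes. In each episode, GOLF runs $\pi_f$ for an $f$ maximizing $V_{f,1}(x_1)$ subject to
$$\mathcal L_h(f_h,f_{h+1})-\min_{g\in\mathcal F_h}\mathcal L_h(g,f_{h+1})\le u_h\quad\text{for all }h.$$
Define
$$\Lambda=\log|\mathcal F|+H\log(2H/\delta),\qquad C_{\rm int}(p)=C(p)+\int_p^H\frac{C(s)}s\,ds.$$

**Theorem 3 (A coverage integral).** *Under Assumption 1, the following holds with probability at least $1-\delta$ over an infinite run. For every finite set $S$ of episodes and every $p\in(0,H)$,*
$$\sum_{t\in S}\big(J(\pi^\star)-J(\pi^{(t)})\big)\lesssim p|S|+\sqrt{|S|\,\Lambda\,C_{\rm int}(p)}.$$

Because $S$ is arbitrary, this also bounds the total number of $\varepsilon$-suboptimal episodes, for all $\varepsilon$ at once. Taking $S=[T]$ gives the rates below. Both results are proved in Appendix C.

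**Corollary 2.** *On the event of Theorem 3,*
$$\mathrm{Reg}\lesssim\sqrt{HC_{\rm cov}T\Lambda\log(2T)},\tag{9}$$
*and for every $q\in(1,\infty)$,*
$$\mathrm{Reg}\lesssim\sqrt q\,(HT)^{\frac q{2q-1}}(C_q\Lambda)^{\frac{q-1}{2q-1}}.\tag{10}$$
*Conversely, let $q\in(1,\infty]$, $H\ge3$, $K\ge144\cdot2^a$, $L\ge4H\log T$ and $T\ge\max\{2,H^{1+a}KL\}$. Over complete problems with $C_q\le K$ and $\log|\mathcal F|\le L$, the minimax expected regret is at least $c_q(HT)^{\frac{1+a}{2+a}}(KL)^{\frac1{2+a}}$, where $c_q>0$ depends only on $q$.*

In the range of the converse, $\delta=1/T$ gives $\Lambda\le2L$. So (10) is optimal up to a constant depending on $q$, and (9) is optimal up to $\sqrt{\log T}$.

Bound (9) is never worse than (1), and it saves a factor $\sqrt H$ when $\log|\mathcal F|$ dominates $\Lambda$. That saving comes simply from the layerwise widths. The lower bound shows that no further power of $H$ can be saved.

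## 6 Discussion

### 6.1 Related Work

**Coverability.** The setting and the change-of-measure approach are due to Xie et al. (2022), who asked whether $L_q$ conditions can be used online. Liu, Viano and Cevher (2023, Proposition 1) state an $\widetilde O(\sqrt T)$ bound for GOLF under $L_q$ coverability. Our hard instances have finite state and action spaces, so Corollary 2 shows that this statement cannot hold in general for $q<\infty$.

Clipped and averaged forms of coverage appear in Amortila, Foster, Jiang, Sekhari and Xie (2024) and in Amortila, Foster and Krishnamurthy (2024). The truncation in Definition 2 is in their spirit. For finite classes, truncation combined with the sequential extrapolation bound of Xie et al. gives our upper bounds up to logarithms and a factor polynomial in $H$. Our contribution in that case is the sharp form and the matching lower bound. Liu, Wei and Zimmert (2025) obtain $\sqrt T$ regret for finite complete classes under coverability by a decision-estimation approach.

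**Infinite classes.** Amortila, Cao and Krishnamurthy (2024) make GOLF robust to sup-norm misspecification using a single disagreement threshold. Run on a sup-norm net, their method gives the dependence on $T$ in Corollary 1 when $C_{\rm cov}<\infty$ and such nets are small. Theorem 1 removes both requirements. Its use of all thresholds at once is what yields the exponent $\max\{a,s\}$.

**Smoothed online learning.** Bounded density ratios also make i.i.d. complexity relevant to sequential prediction. Block, Rakhlin and Shetty (2024) treat an unknown base measure by a coupling argument and a surprise count related to Lemma 2. Block and Polyanskiy (2023) and Blanchard, Shetty and Rakhlin (2026) weaken the density bound. In those models the learner cannot sample again from an earlier distribution. An RL agent can, and Algorithm 1 relies on this. The dyadic decomposition of prefixes that we use is classical (Bentley and Saxe, 1980).

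### 6.2 Future Directions

- *The remaining gaps.* We have not closed the factor $\sqrt{\log T}$ in (9), nor the factor $H$ between Theorems 1 and 2 for nonparametric classes.
- *Computation.* Like GOLF, Algorithm 1 optimizes over a global confidence set and is not computationally efficient in general.

## References

- A. Agarwal, M. Dudík, S. Kale, J. Langford, R. Schapire. Contextual bandit learning with predictable rewards. AISTATS, 2012.
- N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. J. ACM, 1997.
- P. Amortila, T. Cao, A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216, 2024.
- P. Amortila, D. Foster, N. Jiang, A. Sekhari, T. Xie. Harnessing density ratios for online reinforcement learning. ICLR, 2024.
- P. Amortila, D. Foster, A. Krishnamurthy. Scalable online exploration via coverability. arXiv:2403.06571, 2024.
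- M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge, 1999.
- J. Bentley, J. Saxe. Decomposable searching problems I. J. Algorithms, 1980.
- M. Blanchard, A. Shetty, A. Rakhlin. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585, 2026.
- A. Block, Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. COLT, 2023.
- A. Block, A. Rakhlin, A. Shetty. On the performance of empirical risk minimization with smoothed data. arXiv:2402.14987, 2024.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.
- C. Jin, Q. Liu, S. Miryoosefi. Bellman Eluder dimension: new rich classes of RL problems, and sample-efficient algorithms. arXiv:2102.00815, 2021.
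- F. Liu, L. Viano, V. Cevher. What can online reinforcement learning with function approximation benefit from general coverage conditions? arXiv:2304.12886, 2023.
- H. Liu, C.-Y. Wei, J. Zimmert. An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882, 2025.
- T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. arXiv:2210.04157, 2022.
- T. Xie, N. Jiang. Q* approximation schemes for batch reinforcement learning: a theoretical comparison. UAI, 2020.

## Appendix A: Proofs from Section 3

**Proof of Lemma 1.** Write $N=N_h(\gamma)$, $\beta=\beta_h(\gamma)$ and $u=\beta/18\ge1$. We establish two uniform bounds and then combine them.

*Step 1: transition noise.* We claim that, except with probability $3N^3e^{-u}$, all test sets $B$ and all $V\in\mathcal V_{h+1}$ satisfy
$$\Big|\sum_{i\in B}\big(P_hV(z_i)-V(x_i')\big)\Big|\le\frac{\gamma|B|}4+\frac\beta\gamma.\tag{11}$$

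Condition on $z_1,\dots,z_k$. This fixes the at most $N^2$ test sets and leaves the $x_i'$ independent. Fix a test set $B$ of size $s\ge1$. Suppose that for some $V$ the left side of (11) exceeds $\gamma s/8+\sqrt s+\sqrt{2su}$.

Draw independent copies $x_i''\sim P_h(\cdot\mid z_i)$. The corresponding sum for this $V$ has variance at most $s/4$, so it has absolute value at most $\sqrt s$ with probability at least $3/4$. In that case
$$\Big|\sum_{i\in B}\big(V(x_i'')-V(x_i')\big)\Big|>\frac{\gamma s}8+\sqrt{2su}.$$

Condition on the unordered pairs $\{x_i',x_i''\}$, whose orders are independent fair coins. Take a $(\gamma/16)$-cover of $\mathcal V_{h+1}$ on these points. Replacing $V$ by its cover vector changes the sum by at most $\gamma s/8$. For each of the at most $N$ cover vectors, Hoeffding's inequality bounds the probability of exceeding $\sqrt{2su}$ by $2e^{-u}$. The supposed event therefore has probability at most $\frac43\cdot2Ne^{-u}$.

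Finally, $\sqrt s+\sqrt{2su}\le3\sqrt{su}\le\gamma s/8+18u/\gamma$. A union bound over $B$ proves the claim.

*Step 2: from counts to probabilities.* We claim that, except with probability $2N^2e^{-u}$, all $g,g'\in\mathcal F_h$ satisfy
$$M:=\sum_i\nu_i(g-g'\ge3\gamma)\le6S+8u,\quad\text{where }S:=\#\{i:(g-g')(z_i)\ge2\gamma\}.\tag{12}$$

Suppose some pair violates (12). Draw independent $\bar z_i\sim\nu_i$, and let $\bar S=\#\{i:(g-g')(\bar z_i)\ge3\gamma\}$. By Chebyshev's inequality, with probability at least $3/4$,
$$\bar S\ge M-2\sqrt M\ge M/2-2>3S+2u.$$

Condition on the unordered pairs $\{z_i,\bar z_i\}$, and take a $(\gamma/16)$-cover of $\mathcal F_h$ on them. Let $\chi$ indicate the positions where the cover vector of $g$ exceeds that of $g'$ by at least $5\gamma/2$. There are at most $N^2$ such indicators. We have $\sum_i\chi(z_i)\le S$ and $\sum_i\chi(\bar z_i)\ge\bar S$, so
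$$\tfrac12\sum_i\big(\chi(\bar z_i)-3\chi(z_i)\big)>u.$$

For a fixed $\chi$, the exponential of the left side has mean at most $1$ over the random orders. Indeed, each pair contributes a factor $1$, $e^{-1}$, or $(e^{1/2}+e^{-3/2})/2<1$. By Markov's inequality and a union bound, the violation has probability at most $\frac43N^2e^{-u}$.

*Step 3: conclusion.* The two failure probabilities sum to at most $5N^3e^{-u}=\delta/(TH|\Gamma|)$. Assume (11) and (12). The summand in (3) equals
$$\psi_f(h,z_i)+P_hV_{f,h+1}(z_i)-V_{f,h+1}(x_i').$$
Since $\psi_{Q^\star}=0$, (11) shows that $Q^\star$ passes.

Suppose $f$ passes, and put $g'=\mathcal T_hf_{h+1}\in\mathcal F_h$. Let $B$ be the test set built from the cover vectors of $f_h$ and $g'$. Their difference is within $\gamma/8$ of $\psi_f(h,z_i)$ at each $i$, so
$$\{i:\psi_f(h,z_i)\ge2\gamma\}\subseteq B\subseteq\{i:\psi_f(h,z_i)\ge\gamma\}.$$
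By (3) and (11), $\gamma|B|\le\gamma|B|/2+2\beta/\gamma$, that is, $|B|\le4\beta/\gamma^2$. Applying (12) to $(f_h,g')$ gives $M\le24\beta/\gamma^2+8u\le25\beta/\gamma^2$. ∎

## Appendix B: Proofs from Section 4

The construction places an independent contextual bandit at each layer. The bandit with one favored expert follows the pattern of Agarwal et al. (2012).

**Lemma 3 (Hard family).** *Let $H\ge3$ and $p,\gamma\in(0,1]$, and put $\rho=p/(H-2)$. Let $A\ge24$ be an integer, and suppose $4H\log A\le L\le Tp/16$. There are a class with $\log|\mathcal F|\le L$ and a family of finite MDPs satisfying Assumption 1 such that:*

*(a) $C(p')\le2H+Ap\,\mathbf 1\{p'<p\}$ and $D(\gamma')\le H+2L\,\mathbf 1\{\gamma'\le\gamma\}$;*

*(b) $C_{\rm cov}\le2+A\rho$ and $C_q^{q-1}\le3^{q-1}\big(1+\rho(A\rho)^{q-1}\big)$;*

*(c) every algorithm has $\mathbb E[\mathrm{Reg}]\gtrsim\min\{Tp\gamma,\sqrt{TpAL}\}$ on some member.*

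*Proof.* **Construction.** Set
$$N=\lfloor e^{L/(H-2)}\rfloor,\qquad\bar n=T\rho,\qquad\gamma_0=\min\Big\{\gamma,\ \tfrac1{12},\ \sqrt{A\log N/(288\bar n)}\Big\}.$$
Then $N\ge A^4$, $(H-2)\log N\in[L/2,L]$, and $\bar n\ge16\log N$. The actions are $[A]$, and the MDPs are indexed by $\theta=(\theta_2,\dots,\theta_{H-1})\in[N]^{H-2}$.

Whatever the first action, the episode receives each label $l\in\{2,\dots,H-1\}$ with probability $\rho$. Otherwise it enters an absorbing state with no reward.

An episode with label $l$ stays in a waiting state, indexed by $l$, until layer $l$. There it observes a uniform context $y\in[A]^N$. Action $\alpha$ then leads to a winning state with probability $\frac12+\gamma_0\mathbf 1\{\alpha=y(\theta_l)\}$, and to the absorbing state otherwise. The winning state pays $1$ and then moves to the absorbing state. At layers where a state cannot occur, it behaves like the absorbing state.

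**Completeness and capacity.** Let $\mathcal F_h$ consist of the functions $Q_h^\star$ of these MDPs. The optimal state values do not depend on $\theta$, so each $\mathcal V_h$ is a singleton. Hence every Bellman backup equals the true $Q_h^\star$, and Assumption 1 holds.

We have $|\mathcal F_h|=N$ for $2\le h<H$, and $|\mathcal F_h|=1$ otherwise. Members of $\mathcal F_h$ differ by at most $\gamma_0$ pointwise. This gives the bounds on $\log|\mathcal F|$ and $D$.

**Coverage.** Away from contexts all actions tie, so all greedy policies take the same action. At each layer, their occupancy of non-context states is therefore dominated by one measure of mass at most $1+p\le2$.

At each of the $H-2$ bandit layers, contexts carry occupancy $\rho$. It is dominated by the uniform measure of mass $A\rho$ on context-action pairs. This gives the bounds on $C$ and $C_{\rm cov}$.

For $C_q$, let $\mu_h$ dominate one third of the first measure plus one third of the uniform distribution on context-action pairs. The density ratio is then at most $3$ off contexts and at most $3A\rho$ on them.

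**Regret.** Draw $\theta$ uniformly. The expected regret equals $\gamma_0$ times the expected number of contexts at which the action differs from $y(\theta_l)$.

Fix $l$. Condition on the other coordinates of $\theta$ and on the labels of all episodes. By Chebyshev's inequality, with probability at least $1/2$ the number $n$ of episodes with label $l$ lies in $[\bar n/2,2\bar n]$. Assume this. Let $y_1,\dots,y_n$ be their contexts, and let $U_j$ count those in which the action equals $y_t(j)$. Put
$$w=\lceil3n/A+2\log N\rceil\le3n/A+3\log N\le n/2.$$

Let $\mathbb P_0$ be the joint law of $\theta_l$ and the transcript when the bias at layer $l$ is removed. Under $\mathbb P_0$ the two are independent. Fix $\Theta\subseteq[N]$ of size $A^2$, and let $M_t=\max_\alpha\#\{j\in\Theta:y_t(j)=\alpha\}$. These variables are independent, and
$$\mathbb Ee^{M_t}\le A\big(1+(e-1)/A\big)^{A^2}\le e^{3A}.$$

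If $U_j\ge w$ for all $j\in\Theta$, then $\sum_tM_t\ge A^2w\ge3An+2A^2\log N$. This has probability at most $N^{-2A^2}$. Take a union bound over the at most $N^{A^2}$ choices of $\Theta$. Except with probability $1/N$, fewer than $A^2$ indices have $U_j\ge w$. Therefore
$$\mathbb P_0(U_{\theta_l}\ge w)\le A^2/N\le N^{-1/2}.$$

Let $\mathbb P_1$ be the true law, modified so that the bias is removed after $w$ matches with $y_t(\theta_l)$. The modification does not change the probability of $\{U_{\theta_l}\ge w\}$. By the chain rule and the choice of $\gamma_0$,
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le4\gamma_0^2w\le\tfrac16\log N.$$
Data processing gives $\mathbb P_1(E)\log(1/\mathbb P_0(E))\le\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log2$ for any event $E$. Hence
$$\mathbb P_1(U_{\theta_l}\ge w)\le\frac13+\frac{2\log2}{\log N}\le\frac12.$$

So label $l$ produces at least $n/4$ mismatches in conditional expectation, and at least $\bar n/16$ unconditionally. Summing over labels gives $\mathbb E[\mathrm{Reg}]\ge\gamma_0Tp/16$. Since $Tp\sqrt{A\log N/\bar n}=\sqrt{TpA(H-2)\log N}$, this proves (c). ∎

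**Proof of Theorem 2.** Choose $(p,\gamma)$ attaining at least half of $\bar{\mathfrak R}(T)$. Put $L=\min\{\bar D(\gamma)/4,\,T/16\}$, so that $L\ge4H\log T$.

Suppose first that $Tp\ge16L$. Apply Lemma 3 with $A=\min\{T,\lfloor\bar C(p)/(2p)\rfloor\}\ge24$. If $A=T$ or $L=T/16$, then $\sqrt{TpAL}\ge Tp$. Otherwise $pAL\ge\bar C(p)\bar D(\gamma)/16$. Either way, (c) gives the claim.

Suppose instead that $Tp<16L$. Apply Lemma 3 with $A=24$ and with $p_1=16L/T\in(p,1]$ in place of $p$. Then $\sqrt{Tp_1AL}\ge Tp_1$, so the regret is $\gtrsim Tp_1\gamma\ge Tp\gamma$.

In both cases, (a) and the monotonicity of the envelopes give $C\le\bar C$ and $D\le\bar D$. ∎

## Appendix C: Proofs from Section 5

**Proof of Theorem 3.**

*Concentration.* This is a time-uniform form of the argument of Jin et al. (2021). Fix $h$ and $(g,f_{h+1})\in\mathcal F_h\times\mathcal F_{h+1}$. Let $(z_i,r_i,x_i')$ be the layer-$h$ transition in episode $i$. Put
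$$\phi=g-\mathcal T_hf_{h+1},\qquad\zeta_i=P_hV_{f,h+1}(z_i)-V_{f,h+1}(x_i').$$
The excess loss of $g$ over $\mathcal T_hf_{h+1}$ in episode $i$ is $\phi(z_i)^2+2\phi(z_i)\zeta_i$.

Given the past and $z_i$, the variable $\zeta_i$ is centered and lies in an interval of length $1$. By Hoeffding's lemma, $\exp\sum_i(-2\phi(z_i)\zeta_i-\phi(z_i)^2/2)$ is a supermartingale. Moreover, $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ for $X\in[0,1]$. So $\exp\sum_i(\mathbb E_i\phi^2/2-\phi(z_i)^2)$ is also a supermartingale, where $\mathbb E_i$ is expectation under $d_h^{\pi^{(i)}}$.

Apply Ville's inequality to both and take a union bound. With probability at least $1-\delta$, for all layers, pairs and times,
$$\mathcal L_h(g,f_{h+1})-\mathcal L_h(\mathcal T_hf_{h+1},f_{h+1})\ge\tfrac12\sum_i\phi(z_i)^2-u_h,\qquad\sum_i\mathbb E_i\phi^2\le2\sum_i\phi(z_i)^2+2u_h.$$

With $f_{h+1}=Q_{h+1}^\star$, the first inequality shows that $Q^\star$ is always feasible. For a feasible $f$, take $g=f_h$. Completeness and the first inequality give $\sum_i\phi(z_i)^2\le4u_h$, and the second then gives $\sum_i\mathbb E_i\phi^2\le10u_h$.

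Relabel the episodes in $S$ as $1,\dots,n$. Let $d_t$ and $\psi_t$ be their occupancy measures and residuals, and let $\tilde d_t=\sum_{i<t}d_i$. Since $\sum_hu_h\le2\Lambda$, we have
$$\langle\tilde d_t,\psi_t^2\rangle\le20\Lambda.$$
By optimism and (2), it remains to bound $\sum_t\langle d_t,\psi_t\rangle$.

*Change of measure.* Write $I=C_{\rm int}(p)>0$. If $I>n\Lambda$, the claim holds because each episode has regret at most $1$. Otherwise let $r_0=\sqrt{I/(n\Lambda)}\le1$.

On the support of $d_t$, define $\omega_t=d_t/\tilde d_t\in(0,\infty]$. Let $G(r)=\sum_td_t(\omega_t>r)$. Lemma 2 gives $G(r)\le2sn+4C(s)/r$ for all $s>0$ and $r\le1$. In particular, $G(r_0)\le2pn+4\sqrt{n\Lambda I}$.

Split at $\omega_t=r_0$ and apply Cauchy–Schwarz to the lower part:
$$\sum_t\langle d_t,\psi_t\rangle\le G(r_0)+\sqrt{20n\Lambda W},\qquad W:=\sum_t\big\langle d_t,\omega_t\mathbf 1\{\omega_t\le r_0\}\big\rangle\le\int_0^{r_0}G(r)\,dr.$$

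Let $s(r)=p+\int_p^H\mathbf 1\{C(s)>rsn\}\,ds$. Since $C(s)/s$ is non-increasing, every $s>s(r)$ has $C(s)\le rsn$. Thus $G(r)\le6n\,s(r)$. By Fubini's theorem,
$$W\le6npr_0+6\int_p^H\frac{C(s)}s\,ds\le6npr_0+6I.$$
Since $n\Lambda r_0=\sqrt{n\Lambda I}$, we get $n\Lambda W\le6\,pn\sqrt{n\Lambda I}+6\,n\Lambda I\le6\,(pn+\sqrt{n\Lambda I})^2$. This proves the theorem. ∎

**Proof of Corollary 2.**

*Upper bounds.* Take $p=H\big(C_q\Lambda/(HT)\big)^{1/(2+a)}$. If $p\ge1$, the bounds follow from $\mathrm{Reg}\le T\le pT$, so assume $p<1$.

For $q<\infty$, (8) gives $C_{\rm int}(p)\le qHC_q(H/p)^a$. Theorem 3 then gives $\mathrm{Reg}\lesssim\sqrt q\,pT$, which is (10).

For $q=\infty$, we have $C_{\rm int}(p)\le HC_{\rm cov}(1+\log(H/p))$. Also $(H/p)^2\le T/\log2$, because $\Lambda\ge H\log2$. This gives (9).

*Lower bound.* Set
$$\kappa=\frac K{6\cdot2^a}\ge24,\qquad\rho=\Big(\frac{\kappa L}{(H-2)T}\Big)^{1/(2+a)},\qquad p=(H-2)\rho,\qquad A=\lceil\kappa\rho^{-1-a}\rceil.$$
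The condition on $T$ gives $p\le1$. We have $Tp=\kappa L\rho^{-1-a}$, so $24L\le Tp\le AL$ and $24\le A\le2Tp/L\le T$. Hence Lemma 3 applies with $\gamma=1$.

Since $A\rho\le2\kappa\rho^{-a}$, part (b) gives $C_q\le6\cdot2^a\kappa=K$. Part (c) gives
$$\mathbb E[\mathrm{Reg}]\gtrsim Tp=\big((H-2)T\big)^{\frac{1+a}{2+a}}(\kappa L)^{\frac1{2+a}},$$
which is the stated bound because $H-2\ge H/3$. ∎
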